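# APPROXIMATE REACHABILITY IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

# FOR COUPLED DISCRETE INTEGRATORS WITH BOUNDED INPUTS

## I. INTRODUCTION.

A discrete minimum-time problem with linear dynamics and bounded inputs splits into a sequence of convex problems, one for each horizon. Meyer and Polak [1] take the horizons in turn and stop on finding a reachable point within a tolerance $\varepsilon$ of the target. They stress that an infeasible horizon is recognized in finitely many iterations, but their termination theorem for the whole procedure assumes that the target can be reached. This paper shows that no algorithm can dispense with that assumption, however large the tolerance. We construct time-invariant systems of fixed dimension, with several inputs in $[-1,1]$ and all eigenvalues equal to one, for which either the target point can be hit exactly, or every trajectory stays far from it and tends to infinity. It is undecidable which of the two occurs.

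The closest earlier work is that of Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [2]. They prove that exact reachability is undecidable when the control set is a finite union of affine subspaces. For convex polytopes they prove it at least as hard as the positivity problem for linear recurrences, and they decide reachability from the origin for a class of stable systems. Dantam and Pouly [3] give decidability and hardness results in continuous time. Recent undecidability theorems for related linear models involve a nonlinear feedback law [4] or integer variables [5]. The systems below have real inputs in a box, no state constraints and no oscillatory modes. Their undecidability also survives any prescribed error at the target. In particular, exact reachability with convex polytopic controls is undecidable.

The proof is a transcription of Hilbert's tenth problem in three stages. Since the horizon is the only nonconvex choice available, we first encode all the unknowns of a Diophantine equation in one integer, starting from a coding of Matiyasevich and Robinson [6]. We next show that chains of integrators can recover this integer from the horizon and test it, even when their terminal state is specified only roughly. The last stage replaces a set of initial states and a set of terminal states by single points.

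The result carries over to the single-input problem of [1] with periodic coefficients. We complement it by showing that, for time-invariant systems, a stopping rule does exist when the powers of the system matrix are bounded. Throughout, the data are exact and the tolerance applies to the terminal state only.

## II. CONTROL PROBLEM AND PRELIMINARIES.

We use the maximum norm in $E^n$ and the corresponding matrix norm.

**Definition 1.** Given an $n\times n$ matrix $A$, an $n\times\ell$ matrix $B$ and $z_0\in E^n$, let $R(N)$ be the set of all states $z_N$ obtainable from

$$z_j=Az_{j-1}+Bu_j,\qquad u_j\in[-1,1]^\ell,\qquad j=1,\dots,N. \tag{1}$$

**Problem 1:** Given rational $A$, $B$, $z_0$, a rational target $t$ and a rational $\varepsilon>0$, select a true statement from the following two:

(i) some $R(N)$ contains a point within $\varepsilon$ of $t$;

(ii) no $R(N)$ contains $t$.

**Remark:** At least one statement is always true, and in borderline cases either answer is accepted.

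**Theorem 1.** For all positive integers $\nu,\delta$ there are integers $n,\ell$ with the following property. Let $t=(0,\dots,0,1)\in E^n$. Given a positive integer $\rho$ and an integer polynomial $P$ in $\nu$ unknowns, of degree at most $\delta$, one can compute integer data $A,B,z_0$ for (1), with $A$ upper triangular and with ones on its diagonal, such that:

(i) if $P$ has an integer zero, then $t\in R(N)$ for infinitely many $N$;

(ii) if $P$ has no integer zero, then $\|z-t\|\ge\rho\sqrt{N+1}$ for all $N\ge0$ and all $z\in R(N)$.

The theorem of Davis, Putnam, Robinson and Matiyasevich [7] provides $\nu$ and $\delta$ for which no algorithm decides whether such a $P$ has an integer zero. Taking $\rho>\varepsilon$, we conclude that no algorithm solves Problem 1, even for the corresponding fixed $n,\ell$, for any fixed $\varepsilon$, and for matrices whose only eigenvalue is one.

Sections III to V prove Theorem 1. In arguments which start from a given zero of $P$, the constants in $O(\cdot)$ and the meaning of "large" may depend on that zero. Everywhere else they come from bounds on coefficients of explicitly given polynomials and binomial series, and are computable from $P$.

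## III. AN ARITHMETIC PROBLEM.

Let $[\![x]\!]$ denote the distance from $x$ to the nearest integer, and write $P(a)=\sum_{|\alpha|\le\delta}P_\alpha a^\alpha$. By adding an unknown which does not occur in $P$, we may assume that if $P$ has an integer zero, then it has one other than the origin.

We begin by storing the unknowns as widely spaced digits of an integer $c$. This device, and the extraction of $P(a)$ as one digit of a product, follow [6], [7].

**Definition 2.** Put $\sigma=\delta+2$, $e_i=(\delta+1)^{i-1}$ for $i=1,\dots,\nu$, and $\beta=b^\sigma$. Define integer polynomials in $c$ and $1/b$ by

$$G_i(b,c)=c\,\beta^{-e_i},\qquad i=1,\dots,\nu,$$

$$G_{\nu+1}(b,c)=\beta^{-1}(1+c)^\delta\sum_{|\alpha|\le\delta}\alpha!\,(\delta-|\alpha|)!\,P_\alpha\,\beta^{-\alpha\cdot e}.$$

Put $\gamma_0=\sigma e_\nu+1$, $\gamma_1=\gamma_{\nu+1}=\sigma+1$, and $\gamma_i=\sigma(e_i-e_{i-1})-1$ for $2\le i\le\nu$. Thus $0<\gamma_i\le\gamma_0$ for all $i$.

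**Lemma 1.**

(i) If $b$ is a large integer and $c$ is an integer with $|c|\le2b^{\gamma_0}$ and $[\![G_i(b,c)]\!]\le2b^{-\gamma_i}$ for $i=1,\dots,\nu+1$, then $P$ has an integer zero.

(ii) If $P$ has an integer zero, then for every large integer $b$ there is an integer $c\ne0$ with $c=O(b^{\gamma_0-1})$ and $[\![G_i(b,c)]\!]=O(b^{-\gamma_i-1})$ for $i=1,\dots,\nu+1$.

**Proof:** When $c=\sum_i a_i\beta^{e_i}$, the multinomial theorem gives a finite expansion

$$G_{\nu+1}(b,c)=\sum_{s\in\mathbb Z}H_s(a)\,\beta^{s-1},\qquad H_0=\delta!\,P, \tag{2}$$

where the $H_s$ are integer polynomials of degree at most $\delta$. The formula for $H_0$ holds because the numbers $\alpha\cdot e$, $|\alpha|\le\delta$, are distinct.

(i) For $i\le\nu$, let $c_i$ be a residue of $c$ modulo $\beta^{e_i}$ of least absolute value, and put $c_{\nu+1}=c$. The hypotheses give $|c_1|\le2/b$, so that $c_1=0$, and $|c_{i+1}|\le2b\beta^{e_i}$. Hence the numbers

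$$a_i=(c_{i+1}-c_i)\beta^{-e_i}$$

are integers, $|a_i|\le3b$, and $c=\sum_i a_i\beta^{e_i}$. Since $H_s(a)=O(b^\delta)$, relation (2) shows that $G_{\nu+1}$ is congruent modulo one to

$$H_0(a)b^{-\sigma}+O(b^{-\sigma-2}).$$

This number is $O(b^{-2})$, so its absolute value equals $[\![G_{\nu+1}]\!]\le2b^{-\sigma-1}$. The integer $H_0(a)$ is therefore $O(1/b)$ and must vanish.

(ii) Take a zero $a\ne0$ and set $c=\sum_i a_i\beta^{e_i}$. Then $c=O(\beta^{e_\nu})$, and $c\ne0$ for large $b$. We have $[\![G_1]\!]=0$ and $[\![G_i]\!]=O(\beta^{e_{i-1}-e_i})$ for $2\le i\le\nu$. By (2), $[\![G_{\nu+1}]\!]=O(\beta^{-2})$. These imply the stated estimates. ∎

The representation in [6] uses two shared unknowns and one further unknown in each test. We can afford only one shared unknown. We therefore combine $b$ and $c$ into $M=b^\kappa+c$, and recover the fractional parts of the $G_i$ from fractional powers of $M$.

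**Theorem 2.** There are integers $m$ and $D\ge2$, depending only on $\nu$ and $\delta$, such that one can compute from $P$ integer polynomials $F_1(M,j),\dots,F_m(M,j)$, of degree at most $D$ in each variable, satisfying:

(i) if $P$ has an integer zero, then for infinitely many positive integers $M$ there are integers $j_1,\dots,j_m$ in $[1,M^D]$ with $F_i(M,j_i)\le-1$ for all $i$;

(ii) if $P$ has no integer zero, then for each integer $M\ge0$ there is an $i$ such that $F_i(M,j)\ge0$ for all integers $j$.

**Proof:** Fix an odd prime $\kappa>(\delta+2)\gamma_0$. Let $b,c$ be integers with $b$ large and $|c|\le2b^{\gamma_0}$, and put $\theta=(b^\kappa+c)^{1/\kappa}$. For integers $0\le s\le\delta$ and $1\le h<\kappa$, set $\omega=s-h/\kappa$. Taylor's formula for $(1+cb^{-\kappa})^\omega$ gives

$$\theta^{s\kappa-h}=\sum_{l=0}^{s}\binom{\omega}{l}c^l\,b^{(s-l)\kappa-h}+O(|c|^{s+1}b^{-\kappa-h}).$$

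The remainder is $O(b^{-\gamma_0-1})$. Since $\omega$ is not an integer, $\binom{\omega}{s}\ne0$. Let $Q$ be a common denominator of all the ratios $\binom{\omega}{l}/\binom{\omega}{s}$ which occur. Each term with $l<s$ contains a positive power of $b$. Consequently, when $Q$ divides $b$,

$$\binom{\omega}{s}^{-1}\theta^{s\kappa-h}\equiv c^sb^{-h}+O(b^{-\gamma_0-1})\pmod 1. \tag{3}$$

Each $G_i$ is an integer combination of monomials $c^sb^{-h}$ with $s\le\delta$ and $1\le h\le\sigma(\delta e_\nu+1)<\kappa$. Replace each monomial by the left side of (3), and add $\theta^{\delta\kappa}$, which is an integer. This defines Laurent polynomials $f_i$ with rational coefficients such that, when $Q$ divides $b$,

$$f_i(\theta)\equiv G_i(b,c)+O(b^{-\gamma_0-1})\pmod 1,\qquad i=1,\dots,\nu+1. \tag{4}$$

Put $\eta_i(\theta)=\theta^{-\gamma_i}$ for these $i$, and put

$$f_0(\theta)=\theta^{\delta\kappa}+\theta/Q,\qquad \eta_0(\theta)=\theta^{\gamma_0+1-\kappa}/(\kappa Q).$$

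For a positive integer $M$, consider the conditions

$$[\![f_i(\theta)]\!]<\eta_i(\theta),\qquad i=0,\dots,\nu+1,\qquad \theta=M^{1/\kappa}. \tag{5}$$

Suppose that a large $M$ satisfies (5). Let $b$ be the multiple of $Q$ nearest to $\theta$, and let $c=M-b^\kappa$. The condition for $i=0$ gives $|\theta-b|<\theta^{\gamma_0+1-\kappa}/\kappa$, whence $|c|\le2b^{\gamma_0}$ by the mean value theorem. The other conditions and (4) give $[\![G_i(b,c)]\!]\le2b^{-\gamma_i}$. By Lemma 1, we can therefore compute an integer $M_0\ge1$ such that (5), for any $M>M_0$, implies that $P$ has an integer zero.

Conversely, suppose that $P$ has an integer zero. Let $b$ be a large multiple of $Q$, take $c$ from Lemma 1(ii), and put $M=b^\kappa+c$. Then $0<|\theta-b|=O(b^{\gamma_0-\kappa})$. Thus $M$ is not a $\kappa$-th power, and the condition for $i=0$ holds. The other conditions in (5) follow from (4). Since $f_i(\theta)/M^\delta\to1$, the integer nearest to $f_i(\theta)$ lies in $[1,M^{\delta+1}]$.

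It remains to eliminate $\theta$. The product

$$M^{2\kappa}\prod_{\zeta^\kappa=1}\Big[(j-f_i(\zeta\theta))^2-\eta_i(\zeta\theta)^2\Big] \tag{6}$$

has rational coefficients and is unchanged when $\theta$ is multiplied by a $\kappa$-th root of unity. The exponents of $\theta$ in each bracket lie between $-2\kappa$ and $2\delta\kappa$. Hence (6) is a polynomial in $M$ and $j$, of degree at most $D=2\kappa(\delta+1)$ in each.

For $M\ge1$ and integer $j$, the brackets with $\zeta\ne1$ form complex conjugate pairs, so their product is nonnegative. Thus (6) can be negative only if $|j-f_i(\theta)|<\eta_i(\theta)$. Now suppose that this inequality holds and that $M$ is not a $\kappa$-th power. Since $\kappa$ is prime, $x^\kappa-M$ is irreducible over the rationals. All the brackets are then algebraic conjugates of the nonzero bracket with $\zeta=1$. None vanishes, and (6) is negative.

For $F_1,\dots,F_m$ we take the $\nu+2$ polynomials (6), multiplied by positive integers to clear denominators, together with $M_0-M$. Both assertions follow. ∎

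## IV. A MOMENT PROBLEM FOR CHAINS OF INTEGRATORS.

For a given $M$, the existence of a $j$ with $F_i(M,j)<0$ can be tested by a linear program: some nonnegative combination of the numbers $F_i(M,j)$ must be negative. We now make the horizon supply $M$. Write

$$F_i(M,j)=\sum_{q=0}^DF_{iq}(M)\,j^q,\qquad r=8D,\qquad K=10D^2,\qquad d=8K. \tag{7}$$

Note that $r$ is even, $K\ge r+1$ and $rK=Dd$.

**Definition 3.** A chain of degree $d$ has as its state a real polynomial $p(x)$ of degree at most $d$, identified with its vector of coefficients. One step with input $v$ replaces $p(x)$ by $p(x+1)+vx^d$.

The matrix of a chain is upper triangular, with integer entries and ones on the diagonal. In this section the initial state $p$ and an input $v_0$ are both supplied at time $0$. The final state, at time $N$, is then

$$p(x+N)+\sum_{k=0}^Nv_k(x+N-k)^d. \tag{8}$$

**Definition 4.** For $y=(y_0,\dots,y_d)$ and a polynomial $\phi(k)=\sum_{e\le d}\phi_ek^e$, let $y[\phi]=\sum_e\phi_ey_e$. The bracket always acts on the variable $k$. Put

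$$p_y(x)=-y[(x-k)^d].$$

If $p=p_y$ and $y_e=\sum_kv_kk^e$ for all $e$, then (8) vanishes. The next lemma is an approximate converse, and it is the reason that a terminal tolerance does no harm.

**Lemma 2.** Let $N\ge1$, $\|y\|\le1$, $p=p_y$ and $v_k\ge0$. If (8) has norm at most $\sqrt N$, then there are numbers $\tilde v_k\ge0$ such that

$$\sum_{k=0}^N\tilde v_kk^e=y_e+O(N^{-r-1/2}),\qquad e=0,\dots,2K. \tag{9}$$

**Proof:** Put $L[\phi]=\sum_kv_k\phi(k)-y[\phi]$. The coefficient of $x^{d-e}$ in (8) is $\binom de L[(N-k)^e]$. Hence $|L[(N-k)^e]|\le\sqrt N$ for $e\le d$. Let

$$W(x)=\frac{\int_x^1(s(1-s))^{3K-1}\,ds}{\int_0^1(s(1-s))^{3K-1}\,ds}.$$

This polynomial has degree $6K-1$ and is nonnegative on $[0,1]$. Moreover, $x^{3K}$ divides $1-W$, and $(1-x)^{3K}$ divides $W$. Set $\tilde v_k=W(k/N)v_k$.

For $e\le2K$, the polynomial $\phi(k)=k^eW(k/N)$ has degree less than $d$. Its coefficients in powers of $N-k$ are $O(N^{2K-3K})$, so $L[\phi]=O(N^{1/2-K})$. The coefficients of $\phi(k)-k^e$ in powers of $k$ are $O(N^{-3K})$, so $y[\phi]=y_e+O(N^{-3K})$. Adding these estimates and using $K\ge r+1$ gives (9). ∎

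**Definition 5.** Consider vectors $y^i$ and $y^{iq}$ in $[-1,1]^{d+1}$, for $1\le i\le m$ and $0\le q\le D$, and a polynomial $w(x)=1+w_1x+\dots+w_rx^r$ with coefficients in $[-2^r,2^r]$. Impose, for all $i$ and $q$, the linear constraints

$$y^{iq}_0=y^i_q, \tag{10}$$

$$\sum_{q=0}^Dy^{iq}[F_{iq}(k)]+w_r\le0. \tag{11}$$

To each $y^i$ and each $y^{iq}$ assign a chain of degree $d$, with its own input in $[0,1]$ and with initial state $p_{y^i}$ or $p_{y^{iq}}$. Add two chains of degree $d$ without input, whose initial states are

$$x^rw(x)\qquad\text{and}\qquad x^{r-1}\sum_{i,q}y^{iq}[(x-k^K)^2]. \tag{12}$$

Let $A_0,B_0$ be the matrices of this collection of chains, and let $Y$ be the set of initial states so obtained.

The set $Y$ is an affine image of a rational polytope. It is not empty, since $w=1$ and zero vectors satisfy the constraints.

**Problem 2:** Given $N$, find the minimum $\Delta(N)$ of

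$$\Big\|A_0^N\xi+\sum_{k=0}^NA_0^{N-k}B_0v_k\Big\|$$

over $\xi\in Y$ and over input vectors $v_k$ with entries in $[0,1]$.

**Theorem 3.** Let $C_0=m(D+1)2^r$. One can compute a positive integer $N_0$ such that:

(i) if $P$ has an integer zero, then $\Delta(N)\le C_0$ for infinitely many $N$;

(ii) if $P$ has no integer zero, then $\Delta(N)>\sqrt N$ for all $N\ge N_0$.

**Proof:** (i) Take $M,j_1,\dots,j_m$ from Theorem 2(i), and let $N=M^K$. Apply to the chain of $y^i$ the single input $N^{-r}$ at time $j_i$. Apply to the chain of $y^{iq}$ the single input $N^{-r}j_i^q$ at time $M$. These times do not exceed $N$. Choose

$$y^i_e=N^{-r}j_i^e,\qquad y^{iq}_e=N^{-r}j_i^qM^e,\qquad w(x)=(1-x/N)^r.$$

Since $N^r=M^{Dd}$ and $D^2+d\le Dd$, all these moments and inputs lie in $[0,1]$. Constraint (10) holds, and the left side of (11) is $N^{-r}(F_i(M,j_i)+1)\le0$.

Every chain with an input ends at zero. The two chains (12) end at

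$$x^r(1+x/N)^r\qquad\text{and}\qquad x^2(x+N)^{r-1}N^{-r}\sum_{i,q}j_i^q.$$

Since $j_i^q\le M^{D^2}\le N$, both have norm at most $C_0$.

(ii) Let $N$ be large, and suppose that some admissible choice gives a final state of norm at most $\sqrt N$.

We first determine $w_r$. The polynomial $(x+N)^rw(x+N)$ has norm at most $\sqrt N$, and the first $r+1$ Taylor coefficients of $(x+N)^{-r}$ at zero are $O(N^{-r})$. Therefore all coefficients of $w(x+N)$ are $O(N^{1/2-r})$. Its coefficient of $x^r$ is $w_r$. Evaluating it at $x=-N$ gives

$$1=w_rN^r+O(N^{-1/2}). \tag{13}$$

Next, let $\tilde v^i_k$ and $\tilde v^{iq}_k$ be given by Lemma 2. The constant coefficient of the final state of the second chain in (12) is

$$N^{r-1}\sum_{i,q}y^{iq}[(N-k^K)^2].$$

This is at most $\sqrt N$, so (9) yields

$$\sum_{i,q}\sum_k\tilde v^{iq}_k(N-k^K)^2=O(N^{3/2-r}). \tag{14}$$

Put $\vartheta=N^{1/K}$, and let $M$ be the integer nearest to $\vartheta$. For every nonnegative integer $k\ne M$,

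$$|N-k^K|\ge\tfrac12\max(k,\vartheta)^{K-1}.$$

It follows that $k^e\le4\vartheta^{D+2}N^{-2}(N-k^K)^2$ for $0\le e\le D$. Combining this with (14) and (9), we obtain

$$y^{iq}_e=\tilde v^{iq}_MM^e+O(\vartheta^{D+2}N^{-r-1/2}),\qquad 0\le e\le D.$$

We use the case $e=0$ to eliminate $\tilde v_M^{iq}$. Since $M\le2\vartheta$ and $\vartheta^{2D+2}\le N^{1/4}$, relations (10) and (9) give

$$y^{iq}_e=M^ey^{iq}_0+O(N^{-r-1/4})=M^e\sum_j\tilde v^i_j\,j^q+O(N^{-r-1/4}).$$

Substitution in (11), together with (13), shows that for every $i$

$$\sum_j\tilde v^i_j\,F_i(M,j)\le-N^{-r}+O(N^{-r-1/4}).$$

The right side is negative once $N$ reaches a computable $N_0$. Since $\tilde v^i_j\ge0$, every $F_i(M,\cdot)$ then takes a negative value at an integer. This contradicts Theorem 2(ii). ∎

## V. TRANSCRIPTION INTO PROBLEM 1.

We add inputs which select a point of $Y$ at the first step, and others which remove a bounded error at the last step. Auxiliary states were used in [2] to confine an input to the last step when the target is exact. Here the confinement must withstand a large terminal error, and we obtain it from two longer chains.

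**Definition 6.** Let $\xi^l$ be finitely many rational points with convex hull $Y$, and let $c^l$ be the vertices of the cube $\{c\mid\|c\|\le C_0\}$ in the same space. The extended system has inputs $v$, $g^l$, $h^l$, with all entries in $[0,1]$, and consists of:

(i) a main state, with initial value and target zero, updated by

$$z\mapsto A_0z+B_0v+\sum_lg^l\xi^l+\sum_lh^lc^l;$$

(ii) a chain of degree $d+2$ with input $g=\sum_lg^l$, initial state $-(x-1)^{d+2}$ and target zero;

(iii) a chain of degree $d+2$ with input $h=\sum_lh^l$, initial state zero and target $x^{d+2}$.

Let $\tau(N)$ be the least distance to the target attainable after $N+1$ steps, which we number $k=0,\dots,N$.

**Lemma 3.** One can compute a positive integer $C_1$ such that, for $N\ge1$:

(i) if $\Delta(N)\le C_0$, then $\tau(N)=0$;

(ii) $\Delta(N)\le C_1(1+\tau(N))$.

**Proof:** (i) Take a minimizer of Problem 2 and use its inputs $v_k$. At step $0$, let the $g^l$ be convex weights representing $\xi$. At step $N$, let the $h^l$ be convex weights representing the negative of its final state. Set $g^l$ and $h^l$ to zero at all other steps. All three parts then end at their targets.

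(ii) Take inputs attaining $\tau=\tau(N)$. The coefficients of the first added chain give

$$\Big|\sum_kg_k(N-k)^e-N^e\Big|\le\tau,\qquad 0\le e\le d+2.$$

Thus, for any $\phi(k)=\sum_{e\le d+2}\phi_e(N-k)^e$,

$$\Big|\sum_kg_k\phi(k)-\phi(0)\Big|\le\tau\sum_e|\phi_e|. \tag{15}$$

For $\phi(k)=k(N+1-k)^{d+1}$ we have $\sum_e|\phi_e|\le(N+1)2^{d+1}$. Since $k(N+1-k)\ge N$ for $1\le k\le N$, it follows that

$$\sum_{k\ge1}g_k(N+1-k)^d\le2^{d+2}\tau. \tag{16}$$

Taking $\phi(k)=(N+1-k)^d$ in (15) and using (16), we get

$$|g_0-1|(N+1)^d\le2^{d+3}\tau. \tag{17}$$

The coefficients of the second added chain give $\sum_kh_k\le1+\tau$ and $\sum_kh_k(N-k)^e\le\tau$ for $1\le e\le d$. Hence

$$\sum_kh_k(N+1-k)^d\le1+2^d\tau. \tag{18}$$

Now $\|A_0^s\|=O((s+1)^d)$, and $\sum_lg_0^l\xi^l=g_0\xi$ for some $\xi\in Y$. By (16), (17) and (18), the final main state differs by $O(1+\tau)$ from

$$A_0^N\xi+\sum_kA_0^{N-k}B_0v_k.$$

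The final main state has norm at most $\tau$, and (ii) follows. ∎

**Algorithm 1:** Let $P$ and $\rho$ be given.

*Step 0:* Compute the extended system and $N_1=N_0+4C_1^2+1$.

*Step 1:* Adjoin a scalar state with initial value $2N_1$ and target zero, which decreases at each step by a new input in $[0,1]$.

*Step 2:* Multiply the initial state, the target and all input columns by a positive multiple of $4C_1\rho$, chosen so that their entries become even integers.

*Step 3:* Subtract the target from the state, and write each scalar input as $(1+u)/2$ with $|u|\le1$. The dynamics now contain a constant term.

*Step 4:* Adjoin a last coordinate which is identically one, and place the constant term in the last column of the system matrix. Return the resulting $A,B,z_0$.

**Proof of Theorem 1:** The output has integer entries, $A$ has the required triangular form, and the target is $t$. The dimension depends only on $\nu$ and $\delta$. The same is true of the number of variables and constraints in Definition 5, so the number of points $\xi^l$ can be bounded in terms of $\nu$ and $\delta$. Adding zero columns makes $\ell$ fixed.

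Suppose that $P$ has an integer zero. By Theorem 3(i) and Lemma 3(i), the extended system can hit its target at infinitely many horizons. The state added in Step 1 can be brought to zero at any horizon of at least $2N_1$. This proves (i).

Suppose that $P$ has no integer zero, and consider the system after Step 1. At a horizon $N\ge N_1$, Theorem 3(ii) and Lemma 3(ii) show that the distance to the target is at least

$$\frac{\sqrt{N-1}}{C_1}-1\ge\frac{\sqrt{N-1}}{2C_1}\ge\frac{\sqrt{N+1}}{4C_1}.$$

At a horizon $N<N_1$, the state added in Step 1 is at least $N_1\ge\sqrt{N+1}$. Step 2 multiplies distances by at least $4C_1\rho$, and Steps 3 and 4 preserve them. This proves (ii). ∎

**Remark:** Sampling is essential for these systems. Since $A$ is the exponential of a rational nilpotent matrix, (1) is obtained from a rational continuous-time nilpotent system by holding the inputs constant on unit intervals. With measurable inputs, the final state of that system depends only on the first $n$ moments of each input. These moments can be reproduced by an input with values $\pm1$ and at most $n$ switchings [8]. Reachability in continuous time is therefore a first-order statement about real polynomials, and is decidable by Tarski's theorem [9].

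## VI. SINGLE-INPUT MINIMUM-TIME PROBLEMS.

We return to Problem 7 of [1], in which the input is scalar and the coefficients may depend on time.

**Problem 3:** Given $z_0$ and a compact convex set $T$, find the least $N$ for which $z_N\in T$ can be achieved with

$$z_j=A_jz_{j-1}+b_ju^j,\qquad |u^j|\le1.$$

**Theorem 4.** There are $n$ and $\ell$ for which the following holds. Fix any rational $\varepsilon>0$, and let $T$ be the point $t$, the Euclidean unit ball, or the cube $[-1,1]^n$. Restrict Problem 3 to integer data with $(A_j,b_j)$ of period $\ell$. Then:

(i) no algorithm distinguishes the instances which have a solution from those in which no trajectory comes within $\varepsilon$ of $T$;

(ii) no total computable function of the data bounds, for all solvable instances, the first time at which a trajectory can come within $\varepsilon$ of $T$.

**Proof:** Apply Theorem 1 with the values of $\nu,\delta$ from [7] and with $\rho>\varepsilon+2$. Let $A_j=A$ at the first step of each period and $A_j=I$ at the others, and let $b_j$ run through the columns of $B$. The set reachable at time $\ell N$ is $R(N)$. Since zero inputs are admissible, the set reachable at time $j$ is contained in $R(\lceil j/\ell\rceil)$.

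Each of the three targets contains $t$ and lies within distance $2$ of it. Hence $T$ is reachable if $P$ has an integer zero, and is never approached within $\varepsilon$ otherwise. This proves (i). A bound as in (ii) would leave finitely many horizons to examine, each decidable by [9], and would contradict (i). ∎

**Remark:** Algorithm 4 of [1] stops whenever Problem 3 has a solution ([1], Theorem 12), and it stops only at a reachable point within $\varepsilon$ of $T$. On the instances above it therefore stops if and only if $P$ has an integer zero.

## VII. A SPECIAL CASE WITH A STOPPING RULE.

The powers of the matrices in Theorem 1 grow only polynomially. We now show that some growth is necessary. The treatment of the eigenvalues of modulus one follows a method familiar from linear recurrences [11].

**Theorem 5.** Suppose that $\sup_{k\ge0}\|A^k\|<\infty$. From rational $A,B,z_0$ and rational $\rho,\varepsilon>0$, one can compute $N_{\max}$ such that every reachable point of (1) of norm at most $\rho$ lies within $\varepsilon$ of $R(N')$ for some $N'\le N_{\max}$. Consequently, for these matrices, Problem 1 is solved by finitely many linear programs.

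**Proof:** Let $J$ be the spectral projection belonging to the eigenvalues $\lambda_1,\dots,\lambda_s$ of modulus one. On the range of $J$, the matrix $A$ is diagonalizable over the complex numbers, so its positive and negative powers there have a computable common bound. The other eigenvalues have modulus less than one. We can thus compute $L$ with

$$\sum_{k\ge L}\|A^k(I-J)\|\,(\|B\|+\|z_0\|)\le\varepsilon/3.$$

Let $z\in R(N)$, where $N\ge L$ and $\|z\|\le\rho$. Numbering the inputs backward from the final step, we have

$$z=A^NJz_0+\sum_{k<L}A^kBu_k+w+e,\qquad w=\sum_{L\le k<N}A^kJBu_k,\qquad \|e\|\le\varepsilon/3. \tag{19}$$

This gives a computable bound on $\|w\|$ which is independent of $N$.

The vector $w$ lies in the span $V$ of the columns of $JB,AJB,\dots,A^{n-1}JB$, and $AV=V$. The sums $\sum_{k<n}A^kJBu_k$ with admissible inputs cover a ball of $V$ about the origin. Because the inverse powers of $A$ on $V$ are bounded, every block of $n$ consecutive indices covers such a ball, with a common computable radius. We can therefore compute $H\ge L$ such that each $w$ in question equals $\sum_{L\le k<H}A^kJBu'_k$ for some admissible $u'_k$.

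For any $N'\ge H$, use the inputs $u_k$ for $k<L$, $u'_k$ for $L\le k<H$, and zero for $k\ge H$. Applying the decomposition (19) also to the resulting $z'\in R(N')$, we get

$$\|z-z'\|\le\|(A^N-A^{N'})Jz_0\|+2\varepsilon/3. \tag{20}$$

Let $\Gamma$ be the group of points of the torus which satisfy all the multiplicative relations among $\lambda_1,\dots,\lambda_s$. By Kronecker's theorem, every tail of the sequence $(\lambda_1^k,\dots,\lambda_s^k)$ is dense in $\Gamma$. Generators for these relations are computable [10], [11]. By [9], we can therefore test, for $N_{\max}=H,H+1,\dots$, whether the terms with $H\le k\le N_{\max}$ approximate all of $\Gamma$ to a prescribed accuracy. By compactness the test eventually succeeds. With the accuracy chosen small enough, the first term on the right of (20) is at most $\varepsilon/3$ for some $N'$ in this range. Horizons $N<L$ are already below $N_{\max}$, so the first assertion is proved.

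To solve Problem 1, take $\rho\ge\|t\|$ and test whether $t$ is within $\varepsilon$ of some $R(N')$ with $N'\le N_{\max}$. If it is, statement (i) is true. If it is not, statement (ii) is true. ∎

## VIII. CONCLUSION.

For discrete time-invariant systems with bounded inputs, a terminal tolerance permits a stopping rule when the powers of the system matrix are bounded. For coupled integrators with several inputs, no tolerance does: the closest approach to the target cannot be computed to within any prescribed error. The same obstruction applies to single-input systems with periodic coefficients.

The dimension in Theorem 1 is fixed but very large, and we have not tried to reduce it. The argument leaves open the approximate problem for time-invariant systems with a single input, and for continuous-time systems with nonzero imaginary eigenvalues.
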